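# What Preference Feedback Costs in Stochastic Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

For preference-based stochastic linear contextual bandits with knapsacks (PbLinCBwK), Liu (2025) proved a regret bound of $O((\kappa+Z/\delta)\sqrt T\log T)$. Here $Z=\mathrm{OPT}/B$ is the optimal reward per unit of budget, $\delta$ is a Slater margin, and $\kappa$ is exponential in the norm bound on the reward parameter. We remove both $\kappa$ and $\delta$ from this bound. We then let rewards range over $[0,R]$, so that comparisons can saturate, and show that the cost of preference feedback is governed by $\kappa_*=e^{\min\{R,Z\}}$. If the null action may enter a duel and $B=\Theta(T)$, the minimax regret is $\min\{\mathrm{OPT},\,d\sqrt T+\sqrt{d\kappa_*T}\}$, up to a factor $R^{3/2}$ and a logarithm. For smaller budgets, down to $\sqrt T$, our upper and lower bounds differ by at most a further $\sqrt d$. The algorithms do not need to know OPT.

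## 1 Introduction

Recommendation, content moderation and language-model alignment often learn from comparisons, and the options being compared consume a limited resource. Liu (2025) introduced PbLinCBwK to model both features. In each of $T$ rounds, the learner sees a context, plays two actions, observes which one wins, and pays for both from a budget $B$.

The main theorem of that paper charges $\kappa\sqrt T$ for preference feedback and $(Z/\delta)\sqrt T$ for the knapsack. For dueling bandits without a budget, recent work moves $\kappa$ into lower-order terms, because a good learner eventually compares actions of nearly equal reward. Under a budget, however, a cheap action competes with an expensive one of much larger reward. The expensive action wins almost every duel, yet the learner needs to know by how much it is better. This paper quantifies that effect.

### Main Contributions

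- **No $\kappa$ and no Slater margin.** In the setting of Liu (2025), an optimistic algorithm has regret $O((1+Z)d\sqrt T\log(dT))$. It needs only a feasible offline problem (Theorem 1).
- **The exponent is $\min\{R,Z\}$.** For rewards in $[0,R]$, a randomized algorithm has regret whose only exponential factor is $\sqrt{\kappa_*}$, including in lower-order terms (Theorem 2).
- **This factor is necessary.** Every policy pays $\sqrt{\kappa_*}$ in the leading term, even with two actions and known costs (Theorem 3). One consequence is a sharp threshold for learnability at $\mathrm{OPT}=B\log B$ (Corollary 1).

Removing $\kappa$ when $R=1$ is the easy part, since true reward gaps are then bounded. The main work is in the last two items.

### Related Work

Without a budget, Di et al. (2025), Zhang et al. (2026) and Ben Yahmed et al. (2026) obtain dueling bandit bounds whose leading term is free of $\kappa$. The last of these gives $\tilde O(d\sqrt T+\kappa d^3)$. Chen et al. (2025) and Li and Yan (2025) avoid exponential dependence on the reward range in online RLHF. Theorem 3 shows that such guarantees cannot extend to knapsacks in general.

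With numerical rewards, Agrawal and Devanur (2016) obtain $\tilde O((1+Z)d\sqrt T)$ for budgets of order at least $T^{3/4}$, after estimating $Z$ to cap the dual variable. Chzhen et al. (2023) and the preprint arXiv:2612.35010 reach budgets of order $\sqrt T$. Guo and Liu (2025) obtain $\tilde O((1+Z/\delta)\sqrt T)$ under strict feasibility, and a bound with a $T^{3/4}$ term without it. Deb et al. (2024) study context-free dueling bandits with knapsacks, with rewards defined by winning probabilities. We know of no earlier improvement of Liu's bound for PbLinCBwK.

Several of our tools are borrowed.

- The pair rule in Algorithm 1 follows Di et al. (2024) and Liu (2025). Ben Yahmed et al. (2026) combine such a rule with likelihood confidence sets and curvature-weighted widths. Zhang et al. (2026) split rounds by the size of the estimation error.
- Algorithm 2 builds on double Thompson sampling (Wu and Liu, 2016) and feel-good posteriors (Zhang, 2022; Li et al., 2024). Its analysis uses the optimistic information-ratio viewpoint of Neu et al. (2024).
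- Multiplicative prices appear in Badanidiyuru et al. (2018). Our analysis of them is related to coin betting (Orabona and Pál, 2016) and exponential Lyapunov functions (Sarkar and Sinha, 2026).

The new ingredients are the saturation lower bound, a price cap that appears only in the analysis, and a one-round inequality for priced duels (Lemma 5).

## 2 Preference-based Stochastic Linear Contextual Bandits with Knapsacks

The context set is countable and the action set $\mathcal A$ is finite. In round $t$ the learner sees $c_t$ and chooses $x_t,y_t\in\mathcal A$. It then observes a bit $o_t$ which, given everything so far, equals $1$ with probability
$$\sigma\big(r(c_t,x_t)-r(c_t,y_t)\big),\qquad \sigma(u)=1/(1+e^{-u}).$$
It also observes the costs $w(c_t,x_t)+\zeta_t$ and $w(c_t,y_t)+\zeta'_t$, whose sum $W_t$ is charged to the budget. It earns an unobserved reward with mean $r_t=r(c_t,x_t)+r(c_t,y_t)$. The last round $\tau$ is the first $t$ with $\sum_{s\le t}W_s\ge B$, or $T$ if there is none.

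**Assumption 1.** Contexts are i.i.d. For known $S\ge R\ge1$ and known features $\phi,\psi\in\mathbb R^d$ of norm at most $1$,
$$r(c,a)=\langle\theta^*,\phi(c,a)\rangle\in[0,R],\qquad w(c,a)=\langle\omega^*,\psi(c,a)\rangle\in[0,1],$$
where $\|\theta^*\|,\|\omega^*\|\le S$. Each of $\zeta_t,\zeta_t'$ is centered and 1-sub-Gaussian given the past, $c_t$, and the chosen pair.

Liu (2025) considers $R=1$ and $S=d$. Some of our results also allow an action to be compared with doing nothing.

**Assumption 2.** $\mathcal A$ contains a null action $\varnothing$ with $\phi(c,\varnothing)=\psi(c,\varnothing)=0$ for all $c$.

We write $b=B/T$ and $\iota=\log(3ST)$. We take $0<B\le2T$, since a larger budget does not change the benchmark below. The notation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$.

## 3 Algorithm Design

The offline problem ranges over randomized policies $a\sim\pi(\cdot\mid c)$:
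$$\nu^*=\max_\pi\ 2\,\mathbb E[r(c,a)]\quad\text{subject to}\quad 2\,\mathbb E[w(c,a)]\le b.\tag{1}$$
Rewards and costs are additive over the two actions, so (1) has the same value as the program over pairs in Liu (2025). We assume it is feasible, whereas that paper requires a policy of cost at most $(1-\delta)b$. Put $\mathrm{OPT}=T\nu^*$ and $Z=\mathrm{OPT}/B=\nu^*/b$.

At price $\lambda$, the best action maximizes $r-\lambda w$. Close competitors can therefore have a reward gap as large as $\min\{\lambda,R\}$, and a duel with gap $u$ carries Fisher information of order $e^{-u}$. Prices up to $Z$ suffice, which suggests the factor $\kappa_*$. But $Z$ is unknown, and overestimating it by a constant factor could raise $\kappa_*$ to a power. Both algorithms therefore leave the price uncapped.

**Parameters Estimation.** Let $\Theta$ be the ball of radius $S$ and $\phi_t^-=\phi(c_t,x_t)-\phi(c_t,y_t)$. Let $\ell_t(\theta)=-\log\sigma((2o_t-1)\langle\theta,\phi_t^-\rangle)$ and $L_t=\sum_{s<t}\ell_s$. Define $\Theta_t$ as the set of $\theta\in\Theta$ such that, for all $s\le t$ and $a\in\mathcal A$,
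$$L_s(\theta)\le\min_\Theta L_s+10d\iota,\qquad -1\le\langle\theta,\phi(c_s,a)\rangle\le R+1.\tag{2}$$
These sets are convex and decreasing in $t$.

Let $\Psi_t$ be $S^{-2}\mathbf I$ plus the sum of $\psi\psi^\top$ over the $2(t-1)$ actions played so far. Let $\hat\omega_t$ be the corresponding ridge estimator. The optimistic cost is
$$\tilde w_t(a)=\mathrm{clip}_{[0,1]}\Big(\langle\hat\omega_t,\psi(c_t,a)\rangle-5\sqrt{d\iota}\,\|\psi(c_t,a)\|_{\Psi_t^{-1}}\Big).\tag{3}$$

**Budget Pacing.** Let $\widetilde W_t=\tilde w_t(x_t)+\tilde w_t(y_t)$ and $V=4\sqrt T$. The price follows
$$\lambda_1=1,\qquad \lambda_{t+1}=\lambda_t\big(1+(\widetilde W_t-b)/V\big).\tag{4}$$
The net value and the gap of action $a$ under a parameter $\theta$ are
$$g_t(\theta,a)=\langle\theta,\phi(c_t,a)\rangle-\lambda_t\tilde w_t(a),\qquad \Delta_t(\theta,a)=\max_{a'}g_t(\theta,a')-g_t(\theta,a).$$
Let $a_t(\theta)$ maximize $g_t(\theta,\cdot)$, with ties broken in a fixed order. If an algorithm has no parameter left to choose from, it acts arbitrarily.

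> **Algorithm 1: Optimistic Exploration.** In each round $t$:
>
> 1. Choose any $\hat\theta_t\in\Theta_t$. Set $\beta_t(x,y)=\max_{\theta\in\Theta_t}|\langle\theta-\hat\theta_t,\phi(c_t,x)-\phi(c_t,y)\rangle|$.
> 2. Play a pair maximizing $g_t(\hat\theta_t,x)+g_t(\hat\theta_t,y)+\beta_t(x,y)$.
> 3. Update (2)–(4).

The second algorithm keeps weights on a $1/T$-net $\mathcal G\subset\Theta$ with $|\mathcal G|\le e^{d\iota}$. It uses the nonincreasing rate
$$\eta(z)=\Big(T+e^{\min\{z,R\}}\min\big\{B\max\{1,z/R\},\ T/d\big\}\Big)^{-1/2}$$
and the score
$$s_t(\vartheta)=\frac{1}{16R^{3/2}}\Big[\eta(\lambda_t)\big(\Delta_t(\vartheta,x_t)+\Delta_t(\vartheta,y_t)\big)+\max_{0\le z\le\lambda_t}\eta(z)\big(z\tilde w_t(x_t)-\langle\vartheta,\phi(c_t,x_t)\rangle\big)_+\Big].\tag{5}$$

> **Algorithm 2: Randomized Exploration with Null Duels.** Set $\Lambda_1\equiv1$ on $\mathcal G$. In each round $t$:
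>
> 1. Let $\mu_t\propto\Lambda_t$ on $\mathcal G\cap\Theta_t$. Draw $\theta,\theta'$ independently from $\mu_t$ and toss a fair coin.
> 2. Play $x_t=a_t(\theta)$. If the coin shows heads and $g_t(\theta',x_t)<0$, play $y_t=\varnothing$. Otherwise play $y_t=a_t(\theta')$.
> 3. Set $\Lambda_{t+1}(\vartheta)=\Lambda_t(\vartheta)\exp(s_t(\vartheta)-\ell_t(\vartheta)/2)$ and update (2)–(4).

A parameter gains weight when it regards the learner's choice as a mistake. The second part of (5) handles prices above $Z$. In those rounds we only need each action played to be worth $Z$ per unit of cost. An action that fails this test has reward below $\min\{R,Z\}$, so a duel against $\varnothing$ carries information of order at least $1/\kappa_*$.

## 4 Main Results

As in Liu (2025), the regret is $\mathrm{Regret}(T)=\mathrm{OPT}-\mathbb E\sum_{t\le\tau}r_t$. Define
$$\kappa_*=e^{\min\{R,Z\}},\qquad N=B\max\{1,Z/R\}\le 2T.\tag{6}$$

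### 4.1 Regret Analysis

**Theorem 1.** *(a) Under Assumption 1, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\lesssim d\iota\Big(\sqrt{R^2T+Re^R\,\mathrm{OPT}}+Z\sqrt T\Big).$$
*In particular, $\mathrm{Regret}(T)\lesssim(1+Z)\,d\iota\sqrt T$ when $R=1$.*

*(b) Under Assumptions 1 and 2, it also satisfies*
$$\mathrm{Regret}(T)\lesssim d\iota\Big(\sqrt{T+\kappa_*N}+Z\sqrt T\Big)+Re^Rd^2\iota^2 .$$

Part (a) improves Theorem 1 of Liu (2025) under weaker assumptions. The next result removes the additive $e^R$ from part (b) and improves the dependence on $d$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 satisfies*
$$\mathrm{Regret}(T)\lesssim d\iota\Big(R^{3/2}\sqrt{T+\kappa_*\min\{N,T/d\}}+Z\sqrt T\Big).$$

Algorithm 1 solves $O(|\mathcal A|^2)$ convex programs per round. Algorithm 2 takes time exponential in $d$, so Theorem 2 is a statistical guarantee.

### 4.2 Lower Bound

**Theorem 3.** *There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$, $d\ge2$, $S\ge R\sqrt d$, $\sqrt T\le B\le T$ and $0<Z\le RT/B$, and define $\kappa_*,N$ by (6). Fix any policy, which may know $Z$.*

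*(a) On some instance satisfying Assumptions 1 and 2 with $\mathrm{OPT}\le ZB$,*
$$\mathrm{Regret}(T)\gtrsim\min\big\{ZB,\ (1+Z)d\sqrt T\big\}+\min\big\{ZB,\ N,\ \sqrt{d\kappa_*N}\big\}.$$

*(b) If $\log(2B)\le Z\le R$, then on some such instance with $\mathrm{OPT}=ZB$, two actions and known deterministic costs,*
$$\mathrm{Regret}(T)\ge\tfrac14\big(\mathrm{OPT}-B\log(2B)\big)-2Z.$$

The bound in Theorem 2 increases with $Z$, and regret never exceeds OPT. In the range of Theorem 3, the two theorems therefore determine the minimax regret over instances with $\mathrm{OPT}\le ZB$ up to a factor
$$O\Big(R^{3/2}\,\iota\,\sqrt{\min\{d,\ T/N\}}\Big).$$
For $B=\Theta(T)$ the square root is a constant, which gives the rate in the abstract. For $B=T$, $Z=R$ and $T\ge de^R$, the lower bound is $\Omega(\sqrt{de^RT})$.

**Corollary 1.** *Fix $\epsilon\in(0,1/2]$ and let $T\to\infty$ in the range of Theorem 3. Suppose that $B\ge T^{1/2+\epsilon}$, $1\le Z\le R$, and $d,R,\iota=T^{o(1)}$. Consider instances satisfying Assumptions 1 and 2 with $\mathrm{OPT}=ZB$.*

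- *If $\mathrm{OPT}\le(1-\epsilon)B\log B$, Algorithm 2 has regret $o(\mathrm{OPT})$ on all of them.*
- *If $\mathrm{OPT}\ge(1+\epsilon)B\log B$, every policy has regret at least $(\epsilon/6-o(1))\mathrm{OPT}$ on one of them.*

*Proof.* In the first case, Theorem 2 bounds $\mathrm{Regret}(T)/\mathrm{OPT}$ by $T^{o(1)}(\sqrt T/B+B^{-\epsilon/2})$. The second case follows from Theorem 3(b). ∎

## 5 Proof of Theorems 1 and 2

If $B<\sqrt T$ or $Z=0$, then $\mathrm{OPT}\le Z\sqrt T$ and both theorems hold trivially. We assume $B\ge\sqrt T$ and $Z>0$. The lemmas are proved in the appendix.

### 5.1 Regret Decomposition

Let $H(u,u')$ be the Hellinger distance between the Bernoulli laws with means $\sigma(u)$ and $\sigma(u')$, normalized by $H^2=\sum(\sqrt P-\sqrt Q)^2$.

**Lemma 1.** *(a) $\frac18e^{-|u|/2}\min\{1,|u-u'|\}\le H(u,u')\le\frac14|u-u'|$.*

*(b) If $\rho\ge0$, $u'\le\rho$ and $u\ge\rho+1$, then $H(u,u')\ge\frac18e^{-\rho/2}$.*

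For a pair $(a,a')$ in round $t$, let $H_\theta(a,a')$ be the Hellinger distance between its outcome laws under $\theta^*$ and $\theta$. Define the true gap, the clipped error and the normalized width by
$$\begin{aligned}u(a,a')&=|r(c_t,a)-r(c_t,a')|,\\ \xi_\theta(a,a')&=\min\{1,|\langle\theta-\theta^*,\phi(c_t,a)-\phi(c_t,a')\rangle|\},\\ \varepsilon(a,a')&=e^{-u(a,a')/2}\max_{\theta\in\Theta_t}\xi_\theta(a,a').\end{aligned}$$
Write $u_t,\varepsilon_t$ for the values at $(x_t,y_t)$. The range constraint in (2) gives, for $\theta\in\Theta_t$,
$$|\langle\theta-\theta^*,\phi(c_t,a)-\phi(c_t,a')\rangle|\le4R\,\xi_\theta(a,a').\tag{7}$$
Convexity of the exponential, applied separately for $z\le R$ and $z>R$, gives
$$e^{\min\{zw,R\}}\le1+e^{\min\{z,R\}}\max\{1,z/R\}\,w\qquad(z\ge0,\ 0\le w\le1).\tag{8}$$

**Lemma 2.** *For any policy there is a random round $n\in[1,\tau]$ such that $\mathbb P(n<\tau)\le3/T$ and the event $\{t\le n\}$ is determined before $c_t$ is drawn. For $t\le n$, the set $\Theta_t$ contains every $\theta\in\Theta$ within distance $1/T$ of $\theta^*$, and $\tilde w_t(\cdot)\le w(c_t,\cdot)$. Moreover,*
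$$\sum_{t\le n}\varepsilon_t^2\lesssim d^2\iota^2,\qquad \mathbb E\Big|\sum_{t\le n}(W_t-\widetilde W_t)\Big|\lesssim d\iota\sqrt T,\qquad \mathbb E\sum_{t\le n}\widetilde W_t\le5B.$$

The next lemma bounds the regret before and after stopping together, which removes the need for a Slater margin. It also lets us cap the price at a level $M$ that the algorithm does not know. Define
$$\mathrm{reg}_t^M=\begin{cases}\Delta_t(\theta^*,x_t)+\Delta_t(\theta^*,y_t),&\lambda_t\le M,\\ (M\widetilde W_t-r_t)_+,&\lambda_t>M.\end{cases}$$

**Lemma 3.** *For any policy and $M\in\{Z,\infty\}$,*
$$\mathrm{Regret}(T)\le\mathbb E\sum_{t\le n}\mathrm{reg}_t^M+C\big(\sqrt T+Zd\iota\sqrt T+R\big).$$

### 5.2 Regret of Optimistic Exploration

**Proving Theorem 1.** Fix $t\le n$ and write $g=g_t(\theta^*,\cdot)$ and $\hat g=g_t(\hat\theta_t,\cdot)$. For any action $a$, comparing the played pair with $(a,y_t)$ gives
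$$g(a)-g(y_t)\le\hat g(a)-\hat g(y_t)+\beta_t(a,y_t)\le\hat g(x_t)-\hat g(y_t)+\beta_t(x_t,y_t).$$
Add the same inequality with $x_t$ and $y_t$ exchanged. With $m_t=\max_{\theta\in\Theta_t}|\langle\theta-\theta^*,\phi_t^-\rangle|$, we obtain
$$\mathrm{reg}_t^\infty\le2\beta_t(x_t,y_t)\le4m_t\le16R\min\{1,m_t\}=16R\,\varepsilon_te^{u_t/2}.\tag{9}$$

(a) Since $u_t\le\min\{R,r_t\}$, we have $e^{u_t}\le1+e^Rr_t/R$. We may assume $\mathbb E\sum_{t\le n}r_t\le\mathrm{OPT}$, since otherwise the regret is negative. Cauchy–Schwarz and Lemma 2 give
$$\mathbb E\sum_{t\le n}\mathrm{reg}_t^\infty\lesssim Rd\iota\sqrt{T+e^R\,\mathrm{OPT}/R}.$$
Now apply Lemma 3 with $M=\infty$.

(b) The null action gives $\max_a g(a)\ge0$, so $\lambda_t\widetilde W_t-r_t\le\mathrm{reg}_t^\infty$. Hence
$$\mathrm{reg}_t^Z\le\big(\mathrm{reg}_t^\infty-(\lambda_t-Z)_+\widetilde W_t\big)_+ .$$
A round with $m_t>1$ has $\varepsilon_t^2\ge e^{-R}$. There are $O(e^Rd^2\iota^2)$ such rounds, and each contributes at most $16R$.

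In any other round with $\mathrm{reg}_t^Z>0$, we have $(\lambda_t-Z)_+\widetilde W_t\le\mathrm{reg}_t^\infty\le4$. Therefore
$$u_t\le\lambda_t|\tilde w_t(x_t)-\tilde w_t(y_t)|+\mathrm{reg}_t^\infty\le Z\max\{\tilde w_t(x_t),\tilde w_t(y_t)\}+8.$$
Since also $u_t\le R$, (8) gives $e^{u_t}\lesssim1+\kappa_*N\widetilde W_t/B$. In these rounds $\mathrm{reg}_t^Z\le4m_t=4\varepsilon_te^{u_t/2}$. By Cauchy–Schwarz and Lemma 2, they contribute $O(d\iota\sqrt{T+\kappa_*N})$ in expectation. Apply Lemma 3 with $M=Z$. ∎

### 5.3 Regret of Randomized Exploration

Let $\mathbb E_t$ condition on the past and on $c_t$. Let $\vartheta\sim\mu_t$ be a further independent draw, and define
$$\bar s_t=\mathbb E_t\,s_t(\vartheta),\quad I_t=\mathbb E_tH_\vartheta(x_t,y_t)^2,\quad \mathcal E_t=\mathbb E_t\,\varepsilon_t^2,\quad A_t=\frac1T+\frac{\mathbb E_t\tilde w_t(x_t)}B.$$

**Lemma 4.** *Under Algorithm 2, $\ \mathbb E\sum_{t\le n}s_t(\theta^*)\le d\iota+2+\mathbb E\sum_{t\le n}(2\bar s_t-I_t/2)$.*

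**Lemma 5.** *Under Algorithm 2, for $t\le n$, $\ \bar s_t\lesssim\sqrt{A_t\mathcal E_t}+\sqrt{(A_t+d/T)I_t}$.*

**Proving Theorem 2.** Lemma 5 and the AM–GM inequality give
$$2\bar s_t-I_t/2\lesssim\sqrt{A_t\mathcal E_t}+A_t+d/T.$$
By Lemma 2, $\mathbb E\sum_{t\le n}A_t\le6$ and $\mathbb E\sum_{t\le n}\mathcal E_t\lesssim d^2\iota^2$. Lemma 4 and Cauchy–Schwarz then yield
$$\mathbb E\sum_{t\le n}s_t(\theta^*)\lesssim d\iota.\tag{10}$$

If $\lambda_t\le Z$, then $\eta(\lambda_t)\ge\eta(Z)$, so $\mathrm{reg}_t^Z\le16R^{3/2}s_t(\theta^*)/\eta(Z)$.

If $\lambda_t>Z$, we may take $z=Z$ in (5). The action $y_t$ is either $\varnothing$ or $a_t(\theta')$, and $a_t(\theta')$ has the same conditional law as $x_t$. Hence
$$\mathbb E_t\,\mathrm{reg}_t^Z\le2\,\mathbb E_t\big(Z\tilde w_t(x_t)-r(c_t,x_t)\big)_+\le32R^{3/2}\,\mathbb E_ts_t(\theta^*)/\eta(Z).$$

Finally, $1/\eta(Z)=\sqrt{T+\kappa_*\min\{N,T/d\}}$. Combining (10) with Lemma 3 for $M=Z$ proves the theorem. ∎

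## 6 Proof of Theorem 3

We use Assouad's method. Each family of instances is indexed by a uniformly random $v\in\{\pm1\}^k$. Suppose that flipping any one coordinate changes the law of the interaction by at most $1/2$ in total variation. Then every statistic $F$ of the interaction satisfies
$$\mathbb E[v_iF]\le\tfrac12\sup|F|.\tag{11}$$
By Pinsker's inequality, it suffices that each flip has KL divergence at most $1/2$. The divergence between Bernoulli laws with logits $u,u'$ equals $\frac12\dot\sigma(u'')(u-u')^2$ for some $u''$ between them. All parameters below have norm at most $R\sqrt d$.

### 6.1 Saturated Comparisons

Let $Z\ge1$, $\rho=\min\{R,Z\}$, $k=\lfloor d/2\rfloor$ and $h\in[0,\rho]$. Then $\rho N=ZB$ and $N\le T$. The actions are $\varnothing$ and one item.

There are $2k$ contexts $(i,j)\in[k]\times\{\pm1\}$, each of probability $N/(2kT)$. With the remaining probability, a context with all features zero appears. In context $(i,j)$, the item's reward feature is a coordinate vector specific to that context. Its reward is $\rho$ if $j=v_i$ (a *good* context) and $\rho-h$ otherwise (a *bad* one). In both cases it costs exactly $B/N$.

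Playing the item twice in every good context attains the best possible ratio of reward to cost and spends $B$ in expectation. Hence $\mathrm{OPT}=\rho N=ZB$.

Let $K_+$ and $K_-$ count the plays of the item in good and bad contexts. The budget forces $K_++K_-\le N+2$. Let $X_t(c)\in[0,2]$ be the expected number of copies the policy would play in round $t$ on context $c$, given the history, with $X_t=0$ after stopping. Whenever (11) applies,
$$\mathbb E[K_+-K_-]=\frac N{2kT}\sum_{t,i}\mathbb E\big[v_i\big(X_t(i,+)-X_t(i,-)\big)\big]\le\frac N2.$$
The total mean reward is $(\rho-\frac h2)(K_++K_-)+\frac h2(K_+-K_-)$. Therefore, for some $v$,
$$\mathrm{Regret}(T)\ge hN/4-2\rho.\tag{12}$$

Flipping $v_i$ affects at most $N/k$ rounds in expectation. We use two choices of $h$.

- Take $h=\min\{1,\sqrt{ke^{\rho-1}/N}\}$. The divergence is at most $\frac Nk\cdot\frac{h^2}2e^{1-\rho}\le\frac12$. So (12) holds with $hN\gtrsim\min\{N,\sqrt{d\kappa_*N}\}$.
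- In part (b), $N=B$ and $\rho=Z$. Take $h=Z-\log(2B)$. In an affected round, the outcome laws differ by at most $e^{h-\rho}=1/(2B)$ in total variation. Coupling the two interactions bounds their distance by $1/2$, and (12) proves part (b).

### 6.2 Remaining Terms

Take a single context, $k=d-1$ and $\mathcal A=\{\pm1\}^k\cup\{\varnothing\}$. For $a\ne\varnothing$, set $\phi(a)=\psi(a)=(1,a/\sqrt k)/\sqrt2$ and $f_v(a)=\langle v,a\rangle/k$. Whenever (11) applies, the expected sum of $f_v$ over all non-null plays is at most $T$.

*Case $Z<1$.* Let costs be zero and rewards be $h(1+f_v(a))$, with $h=\min\{Zb/4,\ k/(2\sqrt T)\}$. A flip moves each logit by at most $4h/k$, so its divergence is at most $2Th^2/k^2\le1/2$. Here $\mathrm{OPT}=4Th\le ZB$, while the learner earns at most $3Th$ on average. The regret is thus at least $Th\gtrsim\min\{ZB,d\sqrt T\}$. Since $\kappa_*N\le eT$, this proves part (a).

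*Case $Z\ge1$.* Give every non-null action reward $Zb/2$ and mean cost $b/2+h(1-f_v(a))$, with independent standard Gaussian cost noise. Take $h=\min\{b/4,\ k/(3\sqrt T)\}$. Playing $v$ twice per round gives $\mathrm{OPT}=ZB$. A flip has divergence at most $4Th^2/k^2\le1/2$.

Let $K$ count the non-null plays. By (15) in Appendix A,
$$(b/2+h)\,\mathbb EK-hT\le B+2+2\sqrt{2\log T}\le B+hT/2.$$
The last step uses $hT\ge\sqrt T/4$ and $T\ge T_0$. Rearranging gives $2T-\mathbb EK\ge hT/(2b)$. For some $v$, the regret is therefore at least
$$ZhT/4\gtrsim\min\{ZB,\ Zd\sqrt T\}.$$
For $T\ge T_0$ we also have $ZhT/4\ge4\rho$. Averaging this lower bound with (12) absorbs the term $-2\rho$ and proves part (a). ∎

## 7 Conclusions

A knapsack forces the learner to compare actions with unequal rewards. The resulting cost is governed by $e^{\min\{R,\mathrm{OPT}/B\}}$, and it can be attained without knowing OPT or a Slater margin. Three questions remain open: the gap of $\sqrt{\min\{d,T/N\}}$ at small budgets, the best polynomial dependence on $R$, and an efficient implementation of Algorithm 2.

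# Appendix

## A Proof of Lemmas 1 and 2

**Lemma 1.** Put $\varphi(u)=\arcsin\sqrt{\sigma(u)}$. Then $H(u,u')=2\sin(|\varphi(u)-\varphi(u')|/2)$, which lies between $0.9$ and $1$ times $|\varphi(u)-\varphi(u')|$. Also
$$\tfrac14e^{-|u|/2}\le\varphi'(u)=\tfrac12\sqrt{\dot\sigma(u)}\le\tfrac14.$$
This gives the upper bound in (a). For the lower bound, integrate from $u$ toward $u'$ over a length $\min\{1,|u-u'|\}$, and use $0.9e^{-1/2}/4\ge1/8$. For (b), monotonicity gives $H(u,u')\ge H(\rho,\rho+1)$, and (a) applies. ∎

**Lemma 2.** We use Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011) in the following form. Let $\|f_t\|\le2$ and $\Sigma_t=S^{-2}\mathbf I+\sum_{s<t}f_sf_s^\top$. Then
$$\sum_{t\le T}\min\{1,\|f_t\|^2_{\Sigma_t^{-1}}\}\le2d\log(1+4S^2T)\le4d\iota.\tag{13}$$
If, in addition, $\zeta_t$ is centered and 1-sub-Gaussian given the past and $f_t$, then with probability at least $1-1/T$, for all $t\le T$,
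$$\Big\|\sum_{s<t}\zeta_sf_s\Big\|^2_{\Sigma_t^{-1}}\le2\log T+d\log(1+4S^2T)\le4d\iota.$$

*Confidence events.* Apply the last bound separately to the first and the second actions of the pairs. Since $\Psi_t$ dominates both design matrices, with probability at least $1-2/T$ we have $\|\hat\omega_t-\omega^*\|_{\Psi_t}\le5\sqrt{d\iota}$ for all $t\le\tau$.

For rewards we use the standard likelihood argument (Zhang, 2006). Write $H_{\theta,s}$ for $H_\theta(x_s,y_s)$ in round $s$. Given the pair, the mean of $e^{-(\ell_s(\theta)-\ell_s(\theta^*))/2}$ is $1-H_{\theta,s}^2/2$. Hence
$$\exp\Big(\tfrac12\Big[\sum_{s<t}H_{\theta,s}^2-L_t(\theta)+L_t(\theta^*)\Big]\Big)$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ the bracket is at most $2\log(|\mathcal G|T)$ for all $t\le\tau$ and $\theta\in\mathcal G$. Moving $\theta$ by $1/T$ changes each of $L_t(\theta)$ and $\sum_{s<t}H_{\theta,s}^2$ by at most $2$. On the same event, therefore,
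$$\sum_{s<t}H_{\theta,s}^2\le L_t(\theta)-L_t(\theta^*)+8d\iota\qquad\text{for all }\theta\in\Theta.\tag{14}$$

Let $n$ be the largest $t\le\tau$ such that the cost bound and (14) hold at all times up to $t$. Both hold at $t=1$, and at time $t$ both depend only on earlier rounds. Also $\mathbb P(n<\tau)\le3/T$.

For $t\le n$, (14) gives $L_t(\theta^*)\le\min_\Theta L_t+8d\iota$. So every point of $\Theta$ within $1/T$ of $\theta^*$ satisfies (2). The cost bound and (3) give
$$0\le w(c_t,a)-\tilde w_t(a)\le\min\{1,\ 10\sqrt{d\iota}\,\|\psi(c_t,a)\|_{\Psi_t^{-1}}\}.$$

*Widths.* Let $m_t$ be as in (9) and set $f_t=e^{-u_t/2}\phi_t^-/\max\{1,m_t\}$. Then $\varepsilon_t=\max_{\theta\in\Theta_t}|\langle\theta-\theta^*,f_t\rangle|\le1$. For $s<t\le n$ and $\theta\in\Theta_t\subset\Theta_s$, Lemma 1(a) gives
$$|\langle\theta-\theta^*,f_s\rangle|\le e^{-u_s/2}\xi_\theta(x_s,y_s)\le8H_{\theta,s}.$$
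By (2) and (14), $\|\theta-\theta^*\|_{\Sigma_t}^2\le4+64\cdot18\,d\iota$. Hence $\varepsilon_t^2\lesssim d\iota\min\{1,\|f_t\|^2_{\Sigma_t^{-1}}\}$, and (13) gives $\sum_{t\le n}\varepsilon_t^2\lesssim d^2\iota^2$.

*Costs.* Put $w_t=w(c_t,x_t)+w(c_t,y_t)$. Cauchy–Schwarz and (13), applied to each of the two action sequences, give $0\le\sum_{t\le n}(w_t-\widetilde W_t)\le40d\iota\sqrt T$. Each noise sum is a martingale, so $\mathbb E|\sum_{t\le n}(W_t-w_t)|\le2\sqrt T$. This proves the second bound of the lemma.

Finally, $\sum_{t<\tau}W_t<B$. Optional stopping and the sub-Gaussian maximal inequality give, for any policy,
$$\mathbb E\sum_{t\le\tau}w_t=\mathbb E\sum_{t\le\tau}W_t\le B+2+2\sqrt{2\log T}.\tag{15}$$
The right side is at most $5B$ because $B\ge\sqrt T$. Since $\widetilde W_t\le w_t$ for $t\le n$, the third bound follows. ∎

## B Proof of Lemma 3

Let $\bar\lambda_t=\min\{\lambda_t,M\}$. For $t\le n$, conditionally on the history before $c_t$,
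$$\mathbb E\big[r_t+\mathrm{reg}_t^M-\bar\lambda_t(\widetilde W_t-b)\,\big|\,\text{history}\big]\ge\nu^*.\tag{16}$$
If $\lambda_t\le M$, the quantity inside equals $2\max_ag_t(\theta^*,a)+\lambda_tb$. Comparing with an optimal policy of (1) and using $\tilde w_t\le w$ gives (16). If $\lambda_t>M=Z$, the quantity inside is at least $Zb=\nu^*$.

Summing (16) gives $\mathbb E\sum_{t\le n}(r_t+\mathrm{reg}_t^M)\ge\mathbb EU$, where
$$U=n\nu^*+\sum_{t\le n}\bar\lambda_t(\widetilde W_t-b).$$

Take the Lyapunov function $\Phi(\lambda)=\int_0^\lambda\min\{1,M/z\}\,dz$. It is concave, with $\Phi(1)\le1$ and $\Phi(\lambda)\ge\max\{0,Z\log(\lambda/Z)\}$. Concavity and (4) give
$$\Phi(\lambda_{t+1})-\Phi(\lambda_t)\le\bar\lambda_t(\widetilde W_t-b)/V,$$
so $U\ge n\nu^*+V\Phi(\lambda_{n+1})-V$.

We have $|\widetilde W_t-b|\le2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $V\log\lambda_{n+1}\ge\sum_{t\le n}\widetilde W_t-nb-\sqrt T$. Using $Zb=\nu^*$ and $\log Z\le\iota$, we obtain
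$$U\ge n\nu^*-V\qquad\text{and}\qquad U\ge Z\sum_{t\le n}\widetilde W_t-Z\sqrt T-V(1+Z\iota).$$

If $n=\tau<T$, use the second bound together with $\sum_{t\le n}W_t\ge B$. If $n=T$ or $n<\tau$, use the first. In all cases,
$$U\ge\mathrm{OPT}\cdot\mathbf 1\{n=\tau\}-Z\Big|\sum_{t\le n}(W_t-\widetilde W_t)\Big|-Z\sqrt T-V(1+Z\iota).$$
Take expectations and apply Lemma 2. The claim follows because $\mathrm{OPT}\le2RT$ and mean rewards after round $n$ are nonnegative. ∎

## C Proof of Lemma 4

We first check that $0\le s_t(\vartheta)\le1$ for $\vartheta\in\Theta_t$. By (2), the net values under any two parameters in $\Theta_t$ differ by at most $R+2$. So $\Delta_t(\vartheta,a_t(\theta))\le2(R+2)$ for $\theta\in\Theta_t$, and also $\Delta_t(\vartheta,\varnothing)\le R+1$. Since $x_t=a_t(\theta)$ is at least as good as $\varnothing$ under $\theta$,
$$\lambda_t\tilde w_t(x_t)\le\langle\theta,\phi(c_t,x_t)\rangle\le R+1.\tag{17}$$
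The bracket in (5) is therefore at most $5(R+2)\le15R$. Note also that $s_t$ is 1-Lipschitz.

Define
$$\Pi_t=\sum_{\vartheta\in\mathcal G\cap\Theta_t}\Lambda_t(\vartheta)e^{L_t(\theta^*)/2},\qquad \Pi_t^+=\sum_{\vartheta\in\mathcal G\cap\Theta_t}\Lambda_{t+1}(\vartheta)e^{L_{t+1}(\theta^*)/2}.$$
Then $\Pi_1\le e^{d\iota}$ and $\Pi_{t+1}\le\Pi_t^+$. For $t\le n$, the bounds $\log x\le x-1$ and $1\le e^s\le1+2s$ on $[0,1]$ give
$$\mathbb E_t\log\frac{\Pi_t^+}{\Pi_t}\le\mathbb E_t\Big[e^{s_t(\vartheta)}\Big(1-\tfrac12H_\vartheta(x_t,y_t)^2\Big)\Big]-1\le2\bar s_t-I_t/2.$$
Hence $\mathbb E\log\Pi_n^+\le d\iota+\mathbb E\sum_{t\le n}(2\bar s_t-I_t/2)$.

A net point $\theta^\circ$ within $1/T$ of $\theta^*$ belongs to $\Theta_n$. Keeping only its term,
$$\log\Pi_n^+\ge\sum_{t\le n}s_t(\theta^\circ)-\tfrac12\big(L_{n+1}(\theta^\circ)-L_{n+1}(\theta^*)\big)\ge\sum_{t\le n}s_t(\theta^*)-2.$$
Combining the two bounds proves the lemma. ∎

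## D Proof of Lemma 5

Fix $t\le n$, condition on the past and $c_t$, and drop both from the notation. The draws $\theta,\theta',\vartheta$ are independent with law $\mu$. Set
$$x=a(\theta),\quad y=a(\theta'),\quad p(a)=\lambda\tilde w(a),\quad r_\vartheta(a)=\langle\vartheta,\phi(a)\rangle.$$
Let $J=\mathbf 1\{r_{\theta'}(x)<p(x)\}$ and $q(a)=\mathbb P(r_\vartheta(a)<p(a))$, so that $\mathbb E[J\mid\theta]=q(x)$.

The algorithm plays $(x,y)$ on tails, and it plays $(x,\varnothing)$ on heads when $J=1$. Therefore
$$\begin{aligned}\mathbb E\,\varepsilon(x,y)^2&\le2\mathcal E,&\quad\mathbb E[J\varepsilon(x,\varnothing)^2]&\le2\mathcal E,\\ \mathbb EH_\vartheta(x,y)^2&\le2I,&\quad\mathbb E[q(x)H_\vartheta(x,\varnothing)^2]&\le2I.\end{aligned}\tag{18}$$
Partition $[0,R]$ into at most $2R$ intervals of length at most $1$, called *bins*.

### D.1 Splitting the Score

We have $\eta\le\eta_1+\eta_2$, where the two rates and their associated weights are
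$$\begin{aligned}\eta_1(z)^{-2}&=T+e^{\min\{z,R\}}B\max\{1,z/R\},&\quad\alpha_1(a)^2&=1/T+\tilde w(a)/B,\\ \eta_2(z)^{-2}&=T+e^{\min\{z,R\}}T/d,&\quad\alpha_2(a)^2&=d/T.\end{aligned}$$
So $\bar s\le\bar s^{(1)}+\bar s^{(2)}$, where $\bar s^{(i)}$ uses $\eta_i$ in (5). Fix $i$, write $\eta,\alpha$ for $\eta_i,\alpha_i$, and put $\bar\alpha^2=\mathbb E\alpha(x)^2$. Note that $\alpha(\varnothing)\le\alpha(a)$ for all $a$.

By (8) and (17), every action $a$ in the support of $x$ satisfies
$$\eta(z)\le T^{-1/2},\qquad \eta(z)\,e^{z\tilde w(a)/2}\le2\alpha(a)\qquad(0\le z\le\lambda).\tag{19}$$
Define
$$\begin{aligned}\gamma(a,a')&=\min\big\{T^{-1/2},\ \max\{\alpha(a),\alpha(a')\}\,e^{-u(a,a')/2}\big\},\\ X&=\mathbb E[\gamma(x,y)\xi_\theta(x,y)]+\mathbb E[J\gamma(x,\varnothing)\xi_\theta(x,\varnothing)].\end{aligned}$$
In Sections D.2 and D.3 we show that
$$\bar s^{(i)}\lesssim X/\sqrt R+\sqrt{\mathcal E/T}+\bar\alpha\sqrt I.\tag{20}$$

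Let $D=\Delta(\theta,y)+\Delta(\theta',x)$. The prices cancel, so by (7),
$$D=\langle\theta-\theta',\phi(x)-\phi(y)\rangle\le4R\big(\xi_\theta(x,y)+\xi_{\theta'}(x,y)\big).$$
Since $\Delta(\vartheta,\varnothing)=\Delta(\vartheta,x)+g(\vartheta,x)$, the second action played satisfies
$$\Delta(\vartheta,y_t)\le\Delta(\vartheta,y)+\Delta(\vartheta,x)+Jg(\vartheta,x)_+.$$
Also $\mathbb E\Delta(\vartheta,x)=\mathbb E\Delta(\vartheta,y)=\mathbb ED/2$, and $(\vartheta,x)$ has the same law as $(\theta',x)$. Hence
$$16R^{3/2}\bar s^{(i)}\le\tfrac32\eta(\lambda)\mathbb ED+\eta(\lambda)\mathbb E[Jg(\vartheta,x)_+]+\mathbb E\max_{0\le z\le\lambda}\eta(z)\big(z\tilde w(x)-r_{\theta'}(x)\big)_+.\tag{21}$$

### D.2 Duels against the Null Action

In this subsection, $\xi$ and $H$ are evaluated at $(x,\varnothing)$. For any $\rho\ge0$ with $r_{\theta'}(x)<\rho$,
$$\xi_\vartheta+\xi_{\theta'}\lesssim e^{\rho/2}(H_\vartheta+H_{\theta'}).\tag{22}$$
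If $r(x)\le\rho+1$, this follows from Lemma 1(a). Otherwise Lemma 1(b) gives $e^{\rho/2}H_{\theta'}\ge1/8$, while the left side is at most $2$.

Put $Y=\mathbb E[\alpha(x)J(H_\vartheta+H_{\theta'})]$. Apply Cauchy–Schwarz first given $x$ and then over $x$. With (18), this gives
$$Y\le2\,\mathbb E\Big[\alpha(x)\sqrt{q(x)\,\mathbb E[H_\vartheta^2\mid x]}\Big]\lesssim\bar\alpha\sqrt I.$$

When $J=1$, we have $g(\vartheta,x)\le r_\vartheta(x)-r_{\theta'}(x)\le4R(\xi_\vartheta+\xi_{\theta'})$. By (19) and (22) with $\rho=p(x)$, the second term of (21) is $O(RY)$.

For the third term, take $z\le\lambda$ with $\rho:=z\tilde w(x)>r_{\theta'}(x)$. Then $J=1$ and
$$\rho-r_{\theta'}(x)\le(\rho-r(x))_++4R\,\xi_{\theta'}.$$
By (19) and (22), $\eta(z)\xi_{\theta'}\lesssim\alpha(x)(H_\vartheta+H_{\theta'})$. If $\rho>r(x)$, then (17) gives $\rho-r(x)\le r_\theta(x)-r(x)\le4R\xi_\theta$, and (19) gives $\eta(z)\le2\gamma(x,\varnothing)$. These bounds do not depend on $z$, so the third term of (21) is $O(R(X+Y))$.

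### D.3 Duels between Sampled Actions

Say that $a$ *dominates* $a'$ if $r(a)-r(a')>p(a)+2$. Let $\chi(a)$ be the probability that $a$ dominates $y$.

If neither of $x,y$ dominates the other, then $u(x,y)\le\max\{p(x),p(y)\}+2$, and (19) gives $\eta(\lambda)\le6\gamma(x,y)$. Otherwise we use $D\le8R$. By the symmetry between $\theta$ and $\theta'$,
$$\eta(\lambda)\mathbb ED\lesssim RX+R\,\eta(\lambda)\,\mathbb E\chi(x).\tag{23}$$

Fix $a$ in the support of $x$. Consider the event that $a$ dominates both $x$ and $y$, and that $r(x),r(y)$ share a bin. Since $x$ and $y$ are i.i.d., this event has probability at least $\chi(a)^2/(2R)$. On it, one of two cases occurs.

- If $D>1$, then $\xi_\theta(x,y)$ or $\xi_{\theta'}(x,y)$ exceeds $1/2$. Since $u(x,y)\le1$, we get $\varepsilon(x,y)\ge e^{-1/2}/2$.
- If $D\le1$, then $\Delta(\theta,y)\le1$, so $r_\theta(a)-r_\theta(y)\le p(a)+1$. The true difference exceeds $p(a)+2$. Lemma 1(b) gives $H_\theta(a,y)\ge\frac18e^{-(p(a)+1)/2}$.

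Markov's inequality, (18) and the independence of $\theta$ and $y$ now give
$$\chi(a)^2\lesssim R\big(\mathcal E+e^{p(a)}\,\mathbb EH_\vartheta(a,y)^2\big).$$
Take square roots, multiply by $\eta(\lambda)$, and average over $a$ with the law of $x$. By (18), (19) and Cauchy–Schwarz,
$$\eta(\lambda)\,\mathbb E\chi(x)\lesssim\sqrt R\,\big(\sqrt{\mathcal E/T}+\bar\alpha\sqrt I\big).$$
Together with (21), (23) and Section D.2, this proves (20).

### D.4 Bounding $X$

For $i=1$ we have $\bar\alpha^2=A\ge1/T$. For every pair,
$$\gamma(a,a')\xi_\theta(a,a')\le\max\{\alpha(a),\alpha(a')\}\,\varepsilon(a,a').$$
Cauchy–Schwarz and (18) give $X\lesssim\sqrt{A\mathcal E}$. Hence (20) yields
$$\bar s^{(1)}\lesssim\sqrt{A\mathcal E}+\sqrt{AI}.\tag{24}$$

For $i=2$, the weight $\alpha=\sqrt{d/T}$ is constant. Here we decouple $\theta$ from its own action $x$ by replacing $x$ with an independent action from the same bin. Fix an action $a$ and a function $f:\mathcal A\to[0,1]$. If $r(x)$ and $r(y)$ share a bin, the triangle inequality for $\xi_\theta$ and Lemma 1(a) give
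$$\gamma(x,a)\xi_\theta(x,a)\le T^{-1/2}\xi_\theta(x,y)+\alpha e^{-u(x,a)/2}\xi_\theta(y,a)\lesssim G,$$
where $G=T^{-1/2}\varepsilon(x,y)+\alpha H_\theta(y,a)$.

Let $f_j$ equal $f$ on actions whose reward lies in bin $j$, and zero elsewhere. Put $F_j=\mathbb Ef_j(x)$. Independence and Cauchy–Schwarz give
$$F_j\,\mathbb E[f_j(x)\gamma(x,a)\xi_\theta(x,a)]\lesssim\mathbb E[f_j(x)f_j(y)G]\le F_j\sqrt{\mathbb E[f_j(x)f_j(y)G^2]}.$$
Divide by $F_j$ and sum over the at most $2R$ bins with $F_j>0$. Since $\sum_jf_j(x)f_j(y)\le f(y)$ and $\theta$ is independent of $y$,
$$\mathbb E[f(x)\gamma(x,a)\xi_\theta(x,a)]\lesssim\sqrt{R\big(\mathcal E/T+\alpha^2\,\mathbb E[f(y)H_\vartheta(y,a)^2]\big)}.$$

For the first term of $X$, take $f\equiv1$, average over an independent $a$ with the law of $x$, and use Jensen's inequality. For the second term, take $f=q$ and $a=\varnothing$. By (18), $X\lesssim\sqrt R(\sqrt{\mathcal E/T}+\alpha\sqrt I)$. Hence (20) yields
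$$\bar s^{(2)}\lesssim\sqrt{\mathcal E/T}+\sqrt{dI/T}.$$
Adding this to (24) and using $A\ge1/T$ proves Lemma 5. ∎
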